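# On the Conditioning of Min-Max Reformulations for Federated AUC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated AUC maximization rests on an identity that turns the pairwise square loss into a min-max problem over single examples. The resulting convergence bounds depend on the coupling constant $L_{21}^2/\mu$, where $\mu$ is the strong concavity of the dual problem and $L_{21}$ measures how the dual gradient reacts to the scores. We ask how small this constant can be made by using another identity, and for which losses it can stay bounded. We allow arbitrary primal variables and infinitely many dual variables. For every continuous loss $\ell$ and positive class ratio $p$, the optimal constant is exactly $\|\ell''\|_B/\sqrt{p(1-p)}$, where $\|\ell''\|_B$ is the total mass of the Fourier transform of $\ell''$. Hence the standard square-loss identity is suboptimal by a factor $1/\sqrt{p(1-p)}$, and we give an optimal replacement with two scalar variables. The logistic and sigmoid losses also have bounded constants, but smoothness alone is not enough. The squared hinge loss has no exact smooth strongly concave reformulation. At accuracy $\varepsilon$ its optimal constant is logarithmic in $1/\varepsilon$, and we determine the leading coefficient. For the worst smooth convex loss, the optimal constant is $\Theta(\varepsilon^{-1/5})$.

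## 1 Introduction

The area under the ROC curve (AUC) is a standard criterion for learning from imbalanced data. Its surrogate losses compare a positive example with a negative one. In federated learning (FL), these two examples may belong to different clients. Ying et al. (2016) rewrote the pairwise square loss as a min-max problem whose objective is an average over single examples. This identity lets each client compute gradients from its own data, and it underlies the federated methods of Guo et al. (2020) and Yuan et al. (2021).

The paper *On the Convergence of Federated Deep AUC Maximization* (Anonymous, n.d.) uses the same identity and proposes the FMGDA algorithm. It argues that the Polyak-Łojasiewicz condition of earlier work is too strong for AUC objectives, and it bases its analysis on $L_f$-smoothness and $\mu$-strong concavity instead. Its step sizes and final bound are governed by $L_f(1+\kappa)$, where $\kappa=L_f/\mu$. This quantity is at least $L_{21}^2/\mu$, where $L_{21}$ is the cross-smoothness constant in its Assumption 2. Rescaling the dual variable does not change $L_{21}^2/\mu$.

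However, this constant belongs to the chosen identity, and one AUC objective has many identities. Since FMGDA is stated for general min-max problems, any of them could be used. This raises a question that comes before the convergence analysis. *Which pairwise losses can be put in smooth strongly concave form, and what is the best constant that any reformulation can achieve?*

**Contributions** We answer this question as follows.

- We determine the optimal coupling constant of every continuous loss, including its dependence on the class ratio (Theorem 1). To our knowledge, this is the first lower bound on the conditioning of such reformulations.
- We give explicit optimal reformulations. For the square loss, the constant improves from $2/(p(1-p))$ to $2/\sqrt{p(1-p)}$. At the cost of an absolute factor, all smoothness constants can be controlled at once with $\kappa=O(1)$ (Corollary 1).
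- We find how fast the constant must grow with the accuracy for hinge-type losses (Theorem 2) and for the worst smooth loss (Theorem 3).

## 2 Related Works

We discuss earlier reformulations of AUC, the role of conditioning in minimax optimization, and the classical tools that we use.

Table 1: The coupling constant $L_{21}^2/\mu$, with $\rho=\sqrt{p(1-p)}$. The last three rows concern accuracy $\varepsilon$ and scores in $[0,1]$. Every entry from this work has matching upper and lower bounds.

| Loss | Reference | Coupling constant |
|---|---|---|
| Square | Ying et al. (2016), used by FMGDA | $2/\rho^2$ |
| Square | This work | $2/\rho$ |
| Logistic | This work | $1/(4\rho)$ |
| Sigmoid | This work | $7\zeta(3)/(2\pi^3\rho)$ |
| Squared hinge | This work | $\frac{2}{3\pi\rho}\ln\frac1\varepsilon+O(1)$ |
| Worst smooth convex loss | This work | $\Theta(\varepsilon^{-1/5})$ |
| Hinge | This work | $\Theta(\varepsilon^{-1})$ |

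### 2.1 Stochastic AUC Maximization

Liu et al. (2020) extended the square-loss identity to neural networks; Yang & Ying (2022) survey later developments. The closest earlier constructions for other losses use polynomials. Calders & Jaroszewicz (2007) decouple pairs with Chebyshev polynomials, and Yang et al. (2020) obtain approximate saddle-point problems from Bernstein polynomials. Chen et al. (2026) point out that the hinge, squared hinge and logistic losses would need reconstructions different from the quadratic one. In FL, Guo et al. (2023) and Vangapally et al. (2026) design separate algorithms for general pairwise losses. These works study particular formulations, whereas we optimize over all of them.

### 2.2 Minimax

Lin et al. (2020) showed that the primal function of a nonconvex strongly concave problem is $L_f(1+\kappa)$-smooth. Recent lower bounds show that a polynomial dependence on $\kappa$ is unavoidable for general stochastic problems of this kind (Zhou, 2026; Zhang et al., 2026). In these results the min-max problem is given. Here it is ours to choose.

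### 2.3 Fourier Norms and Factorization

Weighted Fourier norms entered learning theory through Barron (1993), and our trigonometric features are of the type used by Rahimi & Recht (2007). For bilinear reformulations, Theorem 1 is closely related to the classical fact that Toeplitz Schur multipliers are Fourier transforms of measures (Bennett, 1977). The logarithm in Theorem 2 comes from triangular truncation (Kwapień & Pełczyński, 1970; Mathias, 1993). Our adaptive partition follows the idea of Birman & Solomyak (1967). The new steps are a Fourier inequality valid for arbitrary nonlinear and inexact reformulations, and an adaptive reformulation that matches it.

## 3 Preliminaries and Assumptions

**Notations:** We fix $p=\Pr(y=1)\in(0,1)$ and write $\bar p=1-p$ and $\rho=\sqrt{p\bar p}$. For a function $g$ and a measure $\alpha$, we write $g(\alpha)=\int g\,d\alpha$. The Lipschitz constant of $g$ is $\mathrm{Lip}(g)$. If $k(x)=\int e^{i\omega x}d\nu(\omega)$ for a finite complex measure $\nu$, then $\|k\|_B$ is the total variation of $\nu$. Otherwise $\|k\|_B=\infty$. Derivatives of nonsmooth losses are distributional.

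Let $\ell:\mathbb R\to\mathbb R$ be continuous, and let $I$ be a bounded interval of scores. A model and a dataset induce finitely supported score distributions $P$ and $Q$ on $I$, for the positive and negative class respectively. The pairwise risk is

$$R(P,Q)=\iint \ell(s-t)\,dP(s)\,dQ(t).\tag{1}$$

We extend $R$ bilinearly to signed and complex measures.

A *reformulation* consists of a nonempty set $U$, a nonempty closed convex subset $W$ of a real Hilbert space, and a function $f(u,w;s,y)$ that is differentiable in $w$. Its objective is

$$F(u,w;P,Q)=p\,\mathbb E_{s\sim P}f(u,w;s,1)+\bar p\,\mathbb E_{t\sim Q}f(u,w;t,-1).\tag{2}$$

This is an average over examples, so it splits across clients. We assume nothing about the dependence on $u$.

**Assumption 1.** *Accuracy. For all finitely supported $P,Q$ on $I$,*
$$\Big|\inf_{u\in U}\sup_{w\in W}F(u,w;P,Q)-R(P,Q)\Big|\le\varepsilon .$$

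**Assumption 2.** *Cross-Smoothness. For all $(u,w)$, the maps $g_\pm(s)=\nabla_wf(u,w;s,\pm1)$ satisfy*
$$p\,\mathrm{Lip}(g_+)^2+\bar p\,\mathrm{Lip}(g_-)^2\le L_{21}^2 .$$

**Assumption 3.** *Strong Concavity. For all $u,P,Q$, the function $F(u,\cdot\,;P,Q)$ is $\mu$-strongly concave on $W$, with $\mu>0$.*

Assumption 2 is mean-square smoothness with respect to the score. For a network that is $G$-Lipschitz in its weights, it gives the constant $GL_{21}$ with respect to the weights. Anonymous (n.d.) states smoothness with a first moment, but uses the mean-square form in its Lemma 7. For fixed $p$ the two versions of $L_{21}$ differ by a bounded factor, so our finiteness statements and growth orders in $\varepsilon$ hold for both.

**Definition 1.** *$\Lambda_\varepsilon(\ell,I)$ is the infimum of $L_{21}^2/\mu$ over all reformulations satisfying Assumptions 1–3. The optimal coupling constant of $\ell$ is*
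$$\Lambda(\ell)=\sup_{I}\ \sup_{\varepsilon>0}\ \Lambda_\varepsilon(\ell,I).$$

In particular, a reformulation that is exact for all real scores has $L_{21}^2/\mu\ge\Lambda(\ell)$.

For $\ell(x)=(1-x)^2$, the standard identity has $u=(a,b)$. Normalized so that its value is $R$, it reads

$$f=1-w^2+\frac{\mathbb I_{[y=1]}}{p}\big[(s-a)^2-2(1+w)s\big]+\frac{\mathbb I_{[y=-1]}}{\bar p}\big[(s-b)^2+2(1+w)s\big].\tag{3}$$

It has $\mu=2$ and $L_{21}^2=4/p+4/\bar p$, so its coupling constant is $2/\rho^2$.

## 4 Reformulation

Our building block weights the two classes by a fourth root of their ratio. Let $\tau=(p/\bar p)^{1/4}$. Given scalar functions $A,B$ and $\sqrt M$-Lipschitz feature maps $\varphi,\psi:I\to\mathbb R^d$, define

$$f=\|u\|^2-\|w\|^2+\frac{\mathbb I_{[y=1]}}{p}\big[A(s)+\tau\langle w-u,\varphi(s)\rangle\big]+\frac{\mathbb I_{[y=-1]}}{\bar p}\big[B(s)+\tau^{-1}\langle w+u,\psi(s)\rangle\big].\tag{4}$$

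The objective $F$ separates in $u$ and $w$, and its saddle point is

$$u^*=\tfrac12\big(\tau\varphi(P)-\tau^{-1}\psi(Q)\big),\qquad w^*=\tfrac12\big(\tau\varphi(P)+\tau^{-1}\psi(Q)\big).\tag{5}$$

The saddle value is $A(P)+B(Q)+\|w^*\|^2-\|u^*\|^2$, which equals $A(P)+B(Q)+\langle\varphi(P),\psi(Q)\rangle$. Assumptions 2 and 3 hold with

$$\mu=2,\qquad L_{21}^2=M\Big(\frac{\tau^2}{p}+\frac1{\tau^2\bar p}\Big)=\frac{2M}{\rho}.\tag{6}$$

**Construction 1** Fourier Reformulation

1. **Input:** an approximation $\tilde\ell(x)=b_0+b_1x-\sum_k\lambda_k\omega_k^{-2}\cos(\omega_kx+\theta_k)$, with finitely many $\lambda_k>0$ and $\omega_k\ne0$, such that $|\ell-\tilde\ell|\le\varepsilon$ on $I-I$.
2. Set $A(s)=b_0+b_1s$ and $B(t)=-b_1t$.
3. Give $\varphi(s)$ the blocks $-\sqrt{\lambda_k}\,\omega_k^{-1}\big(\cos(\omega_ks+\theta_k),\sin(\omega_ks+\theta_k)\big)$.
4. Give $\psi(t)$ the blocks $\sqrt{\lambda_k}\,\omega_k^{-1}\big(\cos\omega_kt,\sin\omega_kt\big)$.
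5. **Output:** the function in equation 4.

We have $A(s)+B(t)+\langle\varphi(s),\psi(t)\rangle=\tilde\ell(s-t)$, so the output has accuracy $\varepsilon$. By equation 6, its coupling constant is at most $\sum_k\lambda_k/\rho$.

## 5 Conditioning Analysis

### 5.1 Optimality of Our Reformulation

Our first result shows that no reformulation improves on Construction 1 uniformly in the accuracy and the score range. All proofs are in the appendix.

**Theorem 1.** *For every continuous $\ell:\mathbb R\to\mathbb R$ and every $p\in(0,1)$,*
$$\Lambda(\ell)=\frac{\|\ell''\|_B}{\sqrt{p(1-p)}}.\tag{7}$$
*In particular, $\Lambda(\ell)$ is finite if and only if $\ell''$ is the Fourier transform of a finite measure.*

The analysis of FMGDA also needs the other smoothness constants. For Euclidean $U$ and $W$, let $L_f^2=p\,\mathrm{Lip}(\nabla f(\cdot\,;1))^2+\bar p\,\mathrm{Lip}(\nabla f(\cdot\,;-1))^2$, where gradients and Lipschitz constants are taken jointly in $(u,w,s)$. Let $\kappa=L_f/\mu$.

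**Corollary 1.** *Suppose $0<\|\ell''\|_B<\infty$. For every $I$ and $\varepsilon>0$, there is an unconstrained finite-dimensional reformulation of accuracy $\varepsilon$, strongly convex in $u$, with*
$$L_f\le C\|\ell''\|_B/\rho\qquad\text{and}\qquad\kappa\le C,$$
*where $C$ is an absolute constant. Conversely, for any continuous loss, a bound on $L_f\kappa$ that is achievable for all $I$ and $\varepsilon$ is at least $\|\ell''\|_B/\rho$.*

**Remark 1.** *(Class Imbalance) Equation 3 has $L_f\kappa\ge2/\rho^2$ under every rescaling of $a,b,w$. The optimal order is $1/\rho$. Thus half of the exponent of the imbalance in the standard constant comes from the choice of identity, and the other half cannot be removed.*

### 5.2 Hinge-Type Losses

We now fix $I=[0,1]$, the range of a network with a sigmoid output, and let $\varepsilon\to0$.

**Theorem 2.** *Let $\ell(x)=(\delta-x)_+^\gamma$, with margin $0\le\delta<1$ and exponent $\gamma\ge1$. Then*
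$$\Lambda_\varepsilon(\ell,[0,1])=\begin{cases}\Theta\big(\varepsilon^{-(2-\gamma)/\gamma}\big),&1\le\gamma<2,\\[2pt] \dfrac{2}{3\pi\rho}\ln\dfrac1\varepsilon+O(1),&\gamma=2,\\[4pt] O(1),&\gamma>2.\end{cases}\tag{8}$$
*The implied constants depend only on $p,\delta,\gamma$.*

**Remark 2.** *(Exact Reformulations) An exact reformulation has accuracy $\varepsilon$ for every $\varepsilon>0$. Hence the squared hinge loss has no exact reformulation satisfying Assumptions 2 and 3, even with infinitely many variables. This holds although the loss is convex and has a Lipschitz derivative.*

### 5.3 Ill-Conditioned Smooth Losses

For other smooth losses, the growth can be polynomial.

**Theorem 3.** *Let $\mathcal S$ be the class of losses whose derivative is $1$-Lipschitz on $[-1,1]$. For fixed $p$,*
$$\sup_{\ell\in\mathcal S}\Lambda_\varepsilon(\ell,[0,1])=\Theta(\varepsilon^{-1/5}).\tag{9}$$
*The same holds for the subclass of losses that are convex and nonincreasing on $[-1,1]$. One fixed loss in this subclass has $\Lambda_\varepsilon=\varepsilon^{-1/5+o(1)}$.*

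**Remark 3.** *(Scope) Construction 1 attains all three orders of growth in Theorem 2. To attain the coefficient $2/(3\pi\rho)$ and the exponent $1/5$, we use a primal variable that guesses the score distributions. Those two constructions are not claimed to be convex in $u$, and they control only $L_{21}$ and $\mu$. Their purpose is to show that the lower bounds are sharp. All our lower bounds concern reformulations, so they do not restrict algorithms that work directly with pairs.*

## 6 Examples

We evaluate Theorem 1 for three common losses. These are exact calculations, and we report no experiments.

**Square loss.** Here $\ell''=2$, so $\Lambda(\ell)=2/\rho$. Since $(1-s+t)^2=(1-s)^2+(t^2+2t)-2st$, equation 4 gives the exact identity

$$f=u^2-w^2+\frac{\mathbb I_{[y=1]}}{p}\big[(1-s)^2-\sqrt2\,\tau(w-u)s\big]+\frac{\mathbb I_{[y=-1]}}{\bar p}\big[s^2+2s+\sqrt2\,\tau^{-1}(w+u)s\big].\tag{10}$$

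It attains $2/\rho$ with two scalar variables. At $p=0.01$, its coupling constant is about $20$, compared with about $202$ for equation 3.

**Logistic loss.** For $\ell(x)=\ln(1+e^{-x})$, the function $\ell''$ is the logistic density, and $d\nu=\frac{\omega}{2\sinh\pi\omega}\,d\omega$. This measure is positive, so $\|\ell''\|_B=\ell''(0)=1/4$.

**Sigmoid loss.** The loss $\ell(x)=1/(1+e^x)$ is minus the derivative of the logistic loss. Hence
$$\|\ell''\|_B=\int_0^\infty\frac{\omega^2}{\sinh\pi\omega}\,d\omega=\frac{7\zeta(3)}{2\pi^3}.$$

## 7 Conclusion

We determined the best conditioning that a min-max reformulation of a pairwise AUC loss can have. It is governed by the Fourier norm of $\ell''$ and by $\sqrt{p(1-p)}$. This improves the standard square-loss identity, gives optimal reformulations of the logistic and sigmoid losses, and rules out an exact one for the squared hinge loss. We leave open whether the exponent $1/5$ can be attained by a reformulation that is convex in $u$.

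## References

Anonymous. On the convergence of federated deep AUC maximization. Manuscript under double-blind review, n.d.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39, 1993.

G. Bennett. Schur multipliers. *Duke Mathematical Journal*, 44, 1977.

M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73, 1967.

T. Calders and S. Jaroszewicz. Efficient AUC optimization for classification. In *PKDD*, 2007.

J. Chen, Z. Yang, S. Bao, Q. Xu, and Q. Huang. Pairwise AUC optimization needs corrective power: A unified view. *arXiv:2610.21743*, 2026.

Z. Guo, M. Liu, Z. Yuan, L. Shen, W. Liu, and T. Yang. Communication-efficient distributed stochastic AUC maximization with deep neural networks. In *ICML*, 2020.

Z. Guo, R. Jin, J. Luo, and T. Yang. FeDXL: Provable federated learning for deep X-risk optimization. In *ICML*, 2023.

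S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

T. Lin, C. Jin, and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. In *ICML*, 2020.

M. Liu, Z. Yuan, Y. Ying, and T. Yang. Stochastic AUC maximization with deep neural networks. In *ICLR*, 2020.

R. Mathias. The Hadamard operator norm of a circulant and applications. *SIAM Journal on Matrix Analysis and Applications*, 14, 1993.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NeurIPS*, 2007.

W. Rudin. Some theorems on Fourier coefficients. *Proceedings of the American Mathematical Society*, 10, 1959.

U. Vangapally, W. Wu, C. Chen, and Z. Guo. Communication-efficient federated AUC maximization with cyclic client participation. *arXiv:2601.01649*, 2026.

T. Yang and Y. Ying. AUC maximization in the era of big data and AI: A survey. *arXiv:2203.15046*, 2022.

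Z. Yang, W. Shen, Y. Ying, and X. Yuan. Stochastic AUC optimization with general loss. *Communications on Pure and Applied Analysis*, 19, 2020.

Y. Ying, L. Wen, and S. Lyu. Stochastic online AUC maximization. In *NeurIPS*, 2016.

Z. Yuan, Z. Guo, Y. Xu, Y. Ying, and T. Yang. Federated deep AUC maximization for heterogeneous data with a constant communication complexity. In *ICML*, 2021.

S. Zhang, Q. Wu, and J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. *arXiv:2609.35206*, 2026.

Q. Zhou. Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. *arXiv:2609.30877*, 2026.

## A Appendix

### A.1 Basic Lemmas

For a finitely supported signed measure $\alpha$, let $D_\alpha(s)=\alpha((-\infty,s])$. If $\alpha$ has mass zero and $g$ is Lipschitz, then $g(\alpha)=-\int g'D_\alpha$. Therefore, if $\ell'$ is Lipschitz and $\alpha,\beta$ have mass zero,

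$$R(\alpha,\beta)=-\iint\ell''(s-t)D_\alpha(s)D_\beta(t)\,ds\,dt.\tag{11}$$

**Lemma 1.** *If $\|k_j\|_B\le M$ and $k_j\to k$ as distributions, then $\|k\|_B\le M$.*

*Proof.* A subsequence of the representing measures $\nu_j$ converges weak-* to a measure $\nu$ of total variation at most $M$. For a test function $\eta$, the function $\hat\eta(\omega)=\int e^{i\omega x}\eta(x)dx$ is continuous and vanishes at infinity. Thus $\int k_j\eta=\int\hat\eta\,d\nu_j\to\int\hat\eta\,d\nu$ along the subsequence, and $\nu$ represents $k$. □

**Lemma 2.** *(Rudin–Shapiro polynomials; Rudin, 1959) If $n$ is a power of two, there are signs $r_0,\dots,r_{n-1}$ such that $|\sum_kr_ke^{ikx}|\le\sqrt{2n}$ for all real $x$.*

**Lemma 3.** *Let $\Pi$ be a probability measure on $[0,2]$ and let $n\ge1$. There are a partition of $[0,2]$ into $N\le17n$ intervals $J_j$, of lengths $h_j$, and a $5$-Lipschitz map $g:\mathbb R\to\mathbb R^{2N}$ with the following property. For all finitely supported probability measures $P,P_0$ with $P_0\le2\Pi$, the difference $\alpha=P-P_0$ satisfies*
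$$E(\alpha):=\sum_jh_j\int_{J_j}D_\alpha^2\ \le\ 136\,n^{-3}+\|g(\alpha)\|^2.\tag{12}$$

*Proof.* Write $kJ$ for the closed interval with the same center as $J$ and $k$ times its length. Call a dyadic subinterval $J$ of $[0,2]$ *good* if $|J|\,\Pi(5J)\le n^{-2}$, and *bad* otherwise. Children of good intervals are good, and all sufficiently short intervals are good. The maximal good intervals form our partition.

(1) *Size.* Among dyadic intervals of length $h$, the sets $5J$ cover each point at most six times. So at most $\min(2/h,\,6n^2h)$ of them are bad. We sum the first bound over $h\ge1/n$ and the second over $h<1/n$, and obtain at most $4n+12n$ bad intervals. These are the internal nodes of a binary tree with $N$ leaves. Hence $N\le16n+1\le17n$.

(2) *Overlap.* Suppose two cells satisfy $3J\cap3J'\ne\emptyset$ and $|J'|\le|J|/8$. Let $J''$ be the parent of $J'$. Every point of $5J''$ lies within $\frac32|J|+7|J'|\le\frac52|J|$ of the center of $J$. Thus $5J''\subset5J$, so $J''$ is good. This contradicts the maximality of $J'$. Therefore the cells whose triples contain a given point have at most three different lengths, and there are at most $12$ such cells.

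(3) *Estimate.* Let $J^-$ and $J^+$ be the two intervals of length $h=|J|$ adjacent to a cell $J$. For $s\in J$, monotonicity places $D_P(s)$ between the averages of $D_P$ over $J^-$ and $J^+$. The function $D_{P_0}$ varies by at most $2\Pi(5J)$ on $3J$. Hence
$$h|D_\alpha(s)|\le\max_\pm\Big|\int_{J^\pm}D_\alpha\Big|+2n^{-2},\qquad\text{so}\qquad h\int_JD_\alpha^2\le2\sum_\pm\Big(\int_{J^\pm}D_\alpha\Big)^2+8n^{-4}.$$
Let the coordinates of $g$ be primitives of the functions $\sqrt2\,\mathbb I_{J_j^\pm}$. By step (2), $\|g'\|^2\le24$ almost everywhere. Summing over the cells gives equation 12. □

### A.2 Important Conclusions

The next two lemmas give all our lower bounds.

**Lemma 4.** *Suppose Assumptions 1–3 hold with $\varepsilon>0$, and fix $P,Q$. There is a pair $(u,w_0)$ such that the maps $g_\pm=\nabla_wf(u,w_0;\cdot,\pm1)$ satisfy*
$$|R(\alpha,\beta)|\le\frac{3\varepsilon}{\rho}+\frac\rho\mu\Big(p\|g_+(\alpha)\|^2+\bar p\|g_-(\beta)\|^2\Big)\tag{13}$$
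*for all real signed measures $\alpha,\beta$ of mass zero with $|\alpha|\le P$ and $|\beta|\le Q$.*

*Proof.* Choose $u$ with $\sup_wF(u,w;P,Q)\le R(P,Q)+2\varepsilon$. By strong concavity, the supremum is attained at some $w_0$. Optimality gives $\langle\nabla_wF(u,w_0;P,Q),w-w_0\rangle\le0$ for all $w\in W$.

Passing from $(P,Q)$ to the probability measures $(P+\alpha,Q+\beta)$ changes the gradient at $w_0$ by $z=p\,g_+(\alpha)+\bar p\,g_-(\beta)$. Assumption 3 gives
$$F(u,w;P+\alpha,Q+\beta)\le F(u,w_0;P+\alpha,Q+\beta)+\langle z,w-w_0\rangle-\frac\mu2\|w-w_0\|^2 .$$
Taking the supremum over $w$ and using Assumption 1, we get
$$R(P+\alpha,Q+\beta)-\varepsilon\le F(u,w_0;P+\alpha,Q+\beta)+\frac{\|z\|^2}{2\mu}.$$
We average this with the same inequality for $(-\alpha,-\beta)$. Since $F$ is linear in the pair $(P,Q)$ and $R$ is bilinear,
$$R(P,Q)+R(\alpha,\beta)-\varepsilon\le F(u,w_0;P,Q)+\frac{\|z\|^2}{2\mu}.$$
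Thus $R(\alpha,\beta)\le3\varepsilon+\|z\|^2/(2\mu)$.

Now apply this bound to the two pairs $(\sqrt{\bar p}\,\alpha,\pm\sqrt p\,\beta)$. The left side becomes $\pm\rho R(\alpha,\beta)$, and
$$\|z\|^2=\rho^2\big\|\sqrt p\,g_+(\alpha)\pm\sqrt{\bar p}\,g_-(\beta)\big\|^2\le2\rho^2\big(p\|g_+(\alpha)\|^2+\bar p\|g_-(\beta)\|^2\big).$$
Dividing by $\rho$ proves equation 13. □

For $x_0\in\mathbb R$, $T>0$ and $k\in\mathbb Z$, define the windowed Fourier coefficient

$$c_k=\frac1T\int\ell''(x_0+x)\Big(1-\frac{|x|}T\Big)_+e^{2\pi ikx/T}\,dx.\tag{14}$$

For a merely continuous $\ell$, we interpret this by moving both derivatives to the other factor. The second derivative of that factor is a finite measure on $[-T,T]$. Thus $c_k$ is a bounded linear functional of $\ell\in C([x_0-T,x_0+T])$. When $\ell''$ is a locally finite measure, mollification shows that the two interpretations agree.

**Lemma 5.** *Suppose $I$ contains a closed interval of length $T$ and its translate by $x_0$. Then, for every finite $\mathcal K\subset\mathbb Z$,*
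$$\rho\,\Lambda_\varepsilon(\ell,I)\ \ge\ \sum_{k\in\mathcal K}|c_k|-\frac{96\pi^2\varepsilon}{\rho T^2}\sum_{k\in\mathcal K}\max(1,k^2).\tag{15}$$

*Proof.* Fix any reformulation satisfying Assumptions 1–3. Let the interval be $[t_0,t_0+T]$. For a large integer $N$, set $t_j=t_0+jT/N$ and $s_j=x_0+t_j$, for $0\le j\le N$. Let $P$ give mass $1/4$ to each of $s_0,s_N$ and spread the remaining mass evenly over the other $s_j$. Define the complex measures
$$\alpha_k=\frac1T\sum_{j=0}^{N-1}e^{2\pi ikj/N}\big(\delta_{s_{j+1}}-\delta_{s_j}\big).$$
Define $Q$ and $\beta_k$ in the same way on the points $t_j$.

The interior atoms of $\alpha_k$ have modulus at most $2\pi|k|/(NT)$, and the two end atoms have modulus $1/T$. Hence $|\alpha_k|\le C_kP$ and $|\beta_k|\le C_kQ$, where $C_k=4\pi\max(1,|k|)/T$.

Choose a phase $\vartheta$ such that $R(e^{i\vartheta}\alpha_k,\overline{\beta_k})\ge0$. Then
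$$|R(\alpha_k,\overline{\beta_k})|=R\big(\mathrm{Re}(e^{i\vartheta}\alpha_k),\mathrm{Re}\,\beta_k\big)+R\big(\mathrm{Im}(e^{i\vartheta}\alpha_k),\mathrm{Im}\,\beta_k\big).$$
We apply Lemma 4 to both pairs, after dividing each measure by $C_k$. With norms taken in the complexified Hilbert space, this gives
$$|R(\alpha_k,\overline{\beta_k})|\le\frac{6\varepsilon C_k^2}{\rho}+\frac\rho\mu\Big(p\|g_+(\alpha_k)\|^2+\bar p\|g_-(\beta_k)\|^2\Big).\tag{16}$$

The maps $g_\pm$ are the same for every $k$, because $P$ and $Q$ do not depend on $k$. For large $N$, the elements of $\mathcal K$ are distinct modulo $N$. The discrete Parseval identity then yields
$$\sum_{k\in\mathcal K}\|g_+(\alpha_k)\|^2\le\frac N{T^2}\sum_{j=0}^{N-1}\|g_+(s_{j+1})-g_+(s_j)\|^2\le\mathrm{Lip}(g_+)^2,$$
and likewise for $g_-$. Summing equation 16 and using Assumption 2, we obtain
$$\sum_{k\in\mathcal K}|R(\alpha_k,\overline{\beta_k})|\le\frac{6\varepsilon}\rho\sum_{k\in\mathcal K}C_k^2+\rho\,\frac{L_{21}^2}\mu.\tag{17}$$

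Finally, let $N\to\infty$. For $\ell\in C^2$, equation 11 gives
$$R(\alpha_k,\overline{\beta_k})\to-\frac1{T^2}\int_0^T\!\!\int_0^T\ell''(x_0+s-t)\,e^{2\pi ik(s-t)/T}\,ds\,dt=-c_k .$$
The total variations of $\alpha_k$ and $\beta_k$ are at most $C_k$ for every $N$. So the same limit holds for continuous $\ell$, by uniform approximation. Taking the infimum over reformulations in equation 17 completes the proof. □

The last lemma lets the features depend on a guess of the score distributions.

**Lemma 6.** *Suppose that for each finitely supported pair $(P_0,Q_0)$ on $I$ there are $\sqrt M$-Lipschitz maps $\varphi,\psi$ and $\sqrt K$-Lipschitz maps $G_+,G_-$, with values in a fixed Euclidean space, such that*
$$\big|R(\alpha,\beta)-\langle\varphi(\alpha),\psi(\beta)\rangle\big|\le\varepsilon+\|G_+(\alpha)\|^2+\|G_-(\beta)\|^2\tag{18}$$
*for all $P,Q$, where $\alpha=P-P_0$ and $\beta=Q-Q_0$. Then $\Lambda_\varepsilon(\ell,I)\le M/\rho+2K/\rho^2$.*

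*Proof.* Subtract constants so that $\varphi(P_0)$, $G_+(P_0)$, $\psi(Q_0)$ and $G_-(Q_0)$ all vanish. Use equation 4 with $A(s)=R(\delta_s,Q_0)-R(P_0,Q_0)$ and $B(t)=R(P_0,\delta_t)$. Add two dual blocks $w_+,w_-$ through the terms
$$-\|w_+\|^2-\|w_-\|^2+\frac{2\,\mathbb I_{[y=1]}}p\langle w_+,G_+(s)\rangle+\frac{2\,\mathbb I_{[y=-1]}}{\bar p}\langle w_-,G_-(s)\rangle .$$
Assumptions 2 and 3 hold with $\mu=2$ and $L_{21}^2=2M/\rho+4K/\rho^2$. Since $A(P)+B(Q)=R(P,Q)-R(\alpha,\beta)$, the saddle value is
$$R(P,Q)-R(\alpha,\beta)+\langle\varphi(\alpha),\psi(\beta)\rangle+\|G_+(\alpha)\|^2+\|G_-(\beta)\|^2 .$$
By equation 18, this is at least $R(P,Q)-\varepsilon$ for every guess $(P_0,Q_0)$. It equals $R(P,Q)$ when the guess is $(P,Q)$. We include the guess in the primal variable, and Assumption 1 follows. □

## B Proofs of the Theorems

### B.1 Proof of Theorem 1

*Proof.* (1) *Upper bound.* Suppose $M=\|\ell''\|_B<\infty$. Since $\ell''$ is real, the polar decomposition of $\nu$ gives
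$$\ell''(x)=\int\cos(\omega x+\theta(\omega))\,d|\nu|(\omega).$$
Discard a tail of small mass. Divide the remaining bounded set of pairs $(\omega,\theta)$ into small cells, and move the mass of each cell to one nearby point with $\omega\ne0$. This approximates $\ell''$ uniformly on $I-I$ by a finite sum $\sum_k\lambda_k\cos(\omega_kx+\theta_k)$ with $\sum_k\lambda_k\le M$. Integrating twice gives an input for Construction 1 at any accuracy. Hence $\Lambda(\ell)\le M/\rho$.

(2) *Lower bound.* Suppose $M'=\rho\Lambda(\ell)<\infty$. In Lemma 5, take $I$ large, let $\varepsilon\to0$, and then let $\mathcal K$ increase to $\mathbb Z$. We get
$$\sum_{k\in\mathbb Z}|c_k|\le M'\qquad\text{for all }x_0\text{ and }T.\tag{19}$$
Let $\ell_\eta$ be the convolution of $\ell$ with a smooth probability density supported in $[-\eta,\eta]$. Its coefficients are averages of those of $\ell$ over shifts of $x_0$. So equation 19 also holds for $\ell_\eta$.

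Let $H_T$ be the $T$-periodization of $\ell_\eta''(x_0+x)(1-|x|/T)_+$. It is continuous, and equation 14 gives its Fourier coefficients. They are absolutely summable, so
$$H_T(x)=\sum_kc_ke^{-2\pi ikx/T}\qquad\text{and}\qquad\|H_T\|_B\le M'.$$
Since $H_T(0)=\ell_\eta''(x_0)$ and $x_0$ is arbitrary, $|\ell_\eta''|\le M'$ everywhere.

Now take $x_0=0$. For $|x|\le T$, the value $H_T(x)$ is a convex combination of $\ell_\eta''(x)$, with weight $1-|x|/T$, and one other value of $\ell_\eta''$. Therefore $|H_T(x)-\ell_\eta''(x)|\le2M'|x|/T$. Lemma 1 with $T\to\infty$ gives $\|\ell_\eta''\|_B\le M'$. Lemma 1 with $\eta\to0$ then gives $\|\ell''\|_B\le M'$. □

### B.2 Proof of Corollary 1

*Proof.* The converse follows from Theorem 1, because $L_f\kappa\ge L_{21}^2/\mu$.

For the construction, let $M=\|\ell''\|_B$. Assume $p\le\bar p$, so that $\tau\le1$; the other case is symmetric. Start from Construction 1 with $\sum_k\lambda_k\le M$. For a coordinate $j$ in block $k$, put $r_j=\sqrt{\lambda_k}/|\omega_k|$. Then $|\varphi_j|,|\psi_j|\le r_j$ and $r_j|\varphi_j''|,\,r_j|\psi_j''|\le\lambda_k$.

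For $0<\eta\le1/2$, choose a $C^2$ function $\chi_\eta$ that equals the identity on $[-1,1]$ and satisfies $|\chi_\eta'|\le1$, $|\chi_\eta''|\le\eta$ and $|\chi_\eta|\le2/\eta$. In equation 4, replace $\tau\langle w-u,\varphi(s)\rangle$ and $\tau^{-1}\langle w+u,\psi(s)\rangle$ by
$$\sum_jr_j\,\chi_{1/2}\Big(\frac{\tau(w_j-u_j)}{r_j}\Big)\varphi_j(s)\qquad\text{and}\qquad\sum_jr_j\,\chi_{\tau^2/2}\Big(\frac{w_j+u_j}{\tau r_j}\Big)\psi_j(s).$$

The Hessians of $F$ in $u$ and in $w$ remain diagonal, and each entry changes by at most $\tau^2/2+1/2\le1$. So $F$ is $1$-strongly convex in $u$ and $1$-strongly concave in $w$. At the point in equation 5, the arguments of the two functions $\chi$ are $\psi_j(Q)/r_j$ and $\varphi_j(P)/r_j$, which lie in $[-1,1]$. The value and gradient of $F$ are unchanged there. Hence that point is still the saddle point, and the accuracy is unchanged.

Up to absolute factors, the blocks of the Hessian of $f$ are bounded everywhere as follows.

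| | $(u,w)$ block | mixed block | $s$ block |
|---|---|---|---|
| $y=1$ | $1+\tau^2/p$ | $\tau\sqrt M/p$ | $M/p$ |
| $y=-1$ | $1/\bar p$ | $\sqrt M/(\tau\bar p)$ | $M/(\tau^2\bar p)$ |

We weight the rows by $\sqrt p$ and $\sqrt{\bar p}$, and use $\tau^2=\sqrt{p/\bar p}$ and $\bar p\ge1/2$. The three columns become $O(1)$, $O(\sqrt{M/\rho})$ and $O(M/\rho)$. Substituting $\sqrt{M/\rho}\,(u,w)$ for $(u,w)$ makes all three $O(M/\rho)$ and gives $\mu=M/\rho$. □

### B.3 Proof of Theorem 2

*Proof.* (1) *Lower bounds.* We use Lemma 5 with $x_0=\delta$ and $T\le1-\delta$. For $1\le\gamma<2$, take $\mathcal K=\{0\}$. Then
$$c_0=\frac{\ell(\delta-T)-2\ell(\delta)+\ell(\delta+T)}{T^2}=T^{\gamma-2}.$$
For small $\varepsilon$, the choice $T^\gamma=192\pi^2\varepsilon/\rho$ is allowed. It gives $\rho\Lambda_\varepsilon\ge T^{\gamma-2}/2=\Omega(\varepsilon^{-(2-\gamma)/\gamma})$.

For $\gamma=2$, we have $\ell''=2\,\mathbb I_{[x<\delta]}$. Thus, for $k\ne0$,
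$$|c_k|=2\Big|\int_0^1(1-z)e^{-2\pi ikz}dz\Big|=\frac1{\pi|k|}.$$
Take $T=1-\delta$ and $\mathcal K=\{k:1\le|k|\le\varepsilon^{-1/3}\}$. The subtracted term in equation 15 is $O(1)$. Hence $\rho\Lambda_\varepsilon\ge\frac2{3\pi}\ln\frac1\varepsilon-O(1)$.

(2) *Upper bounds on the order.* Multiply $\ell$ by a smooth cutoff that equals one on $[-1,1]$ and is supported in $(-2,2)$. Extend the product with period $4$. Its only singularity is the power $(\delta-x)_+^\gamma$, so its Fourier coefficients are $O(|k|^{-\gamma-1})$. The partial sum of degree $n$ has uniform error $O(n^{-\gamma})$. As an input to Construction 1, it has $\sum_k\lambda_k=O(\sum_{k=1}^nk^{1-\gamma})$. With $n=\Theta(\varepsilon^{-1/\gamma})$, this is $O(\varepsilon^{-(2-\gamma)/\gamma})$, $O(\ln(1/\varepsilon))$ or $O(1)$ in the three cases.

(3) *The sharp upper bound for $\gamma=2$.* Fix $(P_0,Q_0)$, and let a tilde denote translation of a measure by $\delta$. Apply Lemma 3 to $\Pi=(P_0+\tilde Q_0)/2$, and number the cells from left to right. For $\alpha=P-P_0$ and $\beta=Q-Q_0$, put $X_j=\int_{J_j}D_\alpha$ and $Y_j=\int_{J_j}D_{\tilde\beta}$. By equation 11,
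$$R(\alpha,\beta)=-2\iint_{s<t}D_\alpha(s)D_{\tilde\beta}(t)\,ds\,dt .$$
Pairs of distinct cells contribute exactly $-2\sum_{i<j}X_iY_j$. For the remaining pairs, the Cauchy-Schwarz inequality gives
$$\Big|R(\alpha,\beta)+2\sum_{i<j}X_iY_j\Big|\le E(\alpha)+E(\tilde\beta)\le272\,n^{-3}+\|g(\alpha)\|^2+\|g(\tilde\beta)\|^2.\tag{20}$$

Next we factor the triangular matrix. For $1\le i,j\le N$, we have $i<j$ exactly when $j-i\in\{1,\dots,N\}$ modulo $2N$. Let $d_0,\dots,d_{2N-1}$ be the Fourier coefficients of the indicator of this set in $\mathbb Z/2N\mathbb Z$. Then $d_0=1/2$, the other even coefficients vanish, and $|d_k|=1/(2N\sin\frac{\pi k}{2N})$ for odd $k$. Therefore
$$S:=\sum_k|d_k|=\frac1\pi\ln N+O(1).$$
Taking real parts, we have $\mathbb I_{[i<j]}=\sum_k|d_k|\cos(\pi k(j-i)/N+\arg d_k)$. The cosine subtraction formula writes this as $\langle a_i,b_j\rangle$, with $\|a_i\|^2=\|b_j\|^2=S$.

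Let $\varphi'(s)=-\sqrt2\,a_i$ for $s\in J_i$, and let $\psi'(t)=\sqrt2\,b_j$ for $t+\delta\in J_j$. Then $\langle\varphi(\alpha),\psi(\beta)\rangle=-2\sum_{i<j}X_iY_j$. Take $n=\lceil(272/\varepsilon)^{1/3}\rceil$. Equation 20 is now equation 18, with $G_+=g$, $G_-=g(\cdot+\delta)$, $K=25$ and
$$M=\frac2\pi\ln(17n)+O(1)=\frac2{3\pi}\ln\frac1\varepsilon+O(1).$$
All dimensions are $O(n)$ uniformly in the guess, so we can pad the maps with zeros. Lemma 6 completes the proof. □

### B.4 Proof of Theorem 3

*Proof.* (1) *Lower bound.* Let $n$ be a power of two, and take the signs from Lemma 2. Define $\ell_n$ by $\ell_n(1)=\ell_n'(1)=0$ and
$$\ell_n''(x)=\frac12+\frac1{\sqrt{8n}}\sum_{k=0}^{n-1}r_k\cos\big(2\pi(n+k)x\big).$$
Then $0\le\ell_n''\le1$. So $\ell_n$ belongs to $\mathcal S$ and is convex and nonincreasing on $[-1,1]$.

Use Lemma 5 with $x_0=0$ and $T=1$. The integer translates of $(1-|x|)_+$ sum to one, so the $c_k$ are the ordinary Fourier coefficients of $\ell_n''$. In particular, $|c_k|=(32n)^{-1/2}$ for $n\le k<2n$. Hence
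$$\rho\,\Lambda_\varepsilon(\ell_n,[0,1])\ge\sqrt{\frac n{32}}-\frac{384\pi^2\varepsilon n^3}{\rho}.\tag{21}$$
Choose $n$ within a factor two of $c(\rho/\varepsilon)^{2/5}$, for a small absolute constant $c$. The right side is then $\Omega(\varepsilon^{-1/5})$.

For one fixed loss, take $\ell=\sum_{j\ge1}\ell_{2^j}/(2j^2)$, which lies in the same subclass. The frequency blocks are disjoint. So equation 21 holds for $\ell$ and every $n=2^j$, with its first term divided by $2j^2$. Taking $n$ to be a small multiple of $(\varepsilon\ln^2(1/\varepsilon))^{-2/5}$ gives $\Lambda_\varepsilon=\Omega(\varepsilon^{-1/5}\ln^{-12/5}(1/\varepsilon))$.

(2) *Upper bound.* Let $\ell\in\mathcal S$, fix $(P_0,Q_0)$, and apply Lemma 3 to $\Pi=(P_0+Q_0)/2$. Put $H(s)=h_j$ on $J_j$, and let $d\xi=ds/H(s)$. The measure $\xi$ has total mass $N$, and $\|HD_\alpha\|_{L^2(\xi)}^2=E(\alpha)$.

Let $\mathcal A$ be the integral operator on $L^2(\xi)$ whose kernel is $-\ell''(s-t)$ on $[0,1]^2$ and zero elsewhere. Equation 11 becomes
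$$R(\alpha,\beta)=\langle HD_\alpha,\mathcal A(HD_\beta)\rangle_{L^2(\xi)} .$$
The kernel is bounded by one, so $\mathcal A$ has Hilbert-Schmidt norm at most $N$. Write its singular value decomposition as $\mathcal A=\sum_k\sigma_k\,e_k\otimes\tilde e_k$. At most $N$ singular values exceed $\sqrt N$.

Bessel's inequality, applied to each row of the kernel, gives $\sum_k\sigma_k^2e_k(s)^2\le N$ almost everywhere. Therefore
$$\sum_{\sigma_k>\sqrt N}\sigma_ke_k(s)^2\le\sqrt N.\tag{22}$$
The same bound holds for the $\tilde e_k$.

For the indices with $\sigma_k>\sqrt N$, define $\varphi_k(s)=\sqrt{\sigma_k}\int_0^se_k(x)\,dx$ and $\psi_k(t)=\sqrt{\sigma_k}\int_0^t\tilde e_k(x)\,dx$. By equation 22, both maps are $N^{1/4}$-Lipschitz. Moreover, $\varphi_k(\alpha)=-\sqrt{\sigma_k}\langle e_k,HD_\alpha\rangle_{L^2(\xi)}$, and similarly for $\psi_k(\beta)$. So $\langle\varphi(\alpha),\psi(\beta)\rangle$ is exactly the contribution of these singular values to $R(\alpha,\beta)$.

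The rest of $\mathcal A$ has operator norm at most $\sqrt N$. Using equation 12, we obtain
$$\big|R(\alpha,\beta)-\langle\varphi(\alpha),\psi(\beta)\rangle\big|\le\sqrt{N\,E(\alpha)E(\beta)}\le\sqrt N\Big(136\,n^{-3}+\tfrac12\|g(\alpha)\|^2+\tfrac12\|g(\beta)\|^2\Big).$$
Since $N\le17n$, this is equation 18 with error $O(n^{-5/2})$ and $M,K=O(\sqrt n)$. These bounds are uniform in $\ell$ and in the guess. We take $n=\Theta(\varepsilon^{-2/5})$, and Lemma 6 gives $\Lambda_\varepsilon(\ell,[0,1])=O(\varepsilon^{-1/5})$. □
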